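# Maximum Likelihood Estimation for Mixtures of Spherical Gaussians is NP-hard in the Plane, Even on Data Drawn from the Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that approximate maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard, under randomized reductions, even when the data are independent draws from a mixture of $k$ unit-variance Gaussians in $\mathbb{R}^2$ and $k$ is given. For $n$ arbitrary points in the plane, an additive error of $n^{1-\delta}$ is NP-hard for every $\delta>0$.

**Keywords:** Mixtures of Gaussians, maximum likelihood, NP-hardness, proper learning

## 1. Introduction

Write $N(\mu,\sigma^2)$ for the *spherical Gaussian* on $\mathbb{R}^d$ with mean $\mu$ and covariance $\sigma^2I_d$, and $N(x;\mu,\sigma^2)$ for its density. A mixture of $k$ such Gaussians has a density $f$, and a *log-likelihood* on data $x_1,\ldots,x_n$, given by

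$$f(x)=\sum_{j=1}^k\pi_jN(x;\mu_j,\sigma_j^2),\qquad LL(f)=\sum_{i=1}^n\ln f(x_i).$$

Tosh and Dasgupta (2018) proved that maximizing $LL$ is NP-hard. They treat two versions: MOG-SV, where the components share a variance, and MOG, where the variances may differ but are at least a given $\sigma_o^2$. Their main theorem has $k=2$. It uses adversarial points, in a dimension that grows polynomially with $n$.

They contrast this with the good algorithms available for data that really come from a mixture, such as that of Moitra and Valiant (2010). Those algorithms have since improved. For fixed $k$, unit variances and bounded means, a $k$-component estimate with the optimal rate can be found in polynomial time (He and Cheng, 2026). For a common variance, the distribution can be estimated in time polynomial in $k$ as well, if the output need not be a $k$-component mixture (Do and Dao, 2026).

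The best-known computational lower bounds for data from the model use non-spherical components in growing dimension. They either restrict the algorithm (Diakonikolas et al., 2017) or assume that lattice problems are hard (Bruna et al., 2021; Gupte et al., 2022).

Here we show that the hardness of maximum likelihood needs neither high dimension nor adversarial data.

### 1.1 Data drawn from the model

Call a mixture *admissible* if it has at most $k$ spherical components, whose variances are either all equal or all at least 1. This covers the feasible solutions of MOG-SV, and those of MOG with $\sigma_o=1$.

> PLANAR MIXTURES FROM SAMPLES: MOG-SAMPLE
>
> *Input*: An integer $k$; $n>k$ independent draws from an unknown mixture $f^*$ of $k$ unit-variance Gaussians in $\mathbb{R}^2$, rounded to $n$ binary places.
>
> *Output*: With probability at least $2/3$, an admissible mixture $f$ with $LL(f)\ge LL(f^*)-n^{c_o}$, where $c_o=10^{-5}$.

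The output only has to compete with $f^*$. Any algorithm that solves MOG-SV or MOG to within $n^{c_o}$ therefore solves this problem too.

**Theorem 1** *Unless NP = RP,* MOG-SAMPLE *has no randomized polynomial-time algorithm. This holds even if the weights of $f^*$ are all $\Theta(1/k)$ and its means lie in $[-k^2,k^2]^2$.*

Unlike in the theorem of Tosh and Dasgupta, $k$ grows here. It must: for fixed $k$, these instances can be solved by searching the net of Section 2.1. We have not optimized the constants, and our reductions are polynomials of very high degree.

We reduce from the following NP-complete problem (Schaefer, 1978).

> MONOTONE NOT-ALL-EQUAL 3SAT
>
> *Input*: A formula with $m$ variables and $m$ clauses, each clause a triple of variables.
>
> *Output*: Whether some $\pm1$ assignment makes every clause contain both signs.

The difficulty is that the reduction must sample from a mixture that encodes a satisfying assignment, without knowing one. The next lemma makes this possible. Throughout, $\kappa=10^{-4}$.

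**Lemma 2** *Fix an integer $C\ge0$. From a formula of size $m$ one can compute in polynomial time:*

- *an integer $k=\Theta(m^8)$;*
- *a number $\epsilon$, equal to a fixed negative power of $m$, with $\epsilon^{-\kappa}\ge k^2$;*
- *the parameters, to any polynomial number of bits, of a mixture $p$ of at most $2k$ unit-variance Gaussians with means in $[-k^2,k^2]^2$.*

*For large $m$ they have the following properties.*

*(a) If the formula is satisfiable, then $KL(p\|f^*)=o(k^{-C}\epsilon^{2+\kappa})$ for some mixture $f^*$ of the kind described in Theorem 1.*

*(b) If it is not, then $\|f-p\|_1\ge\epsilon$ for every admissible $f$.*

The density $p$ is a blurred array of tiny clusters. Matching a cluster takes nine components, and this can be done in at most two ways, so a cluster can store a bit. The blur leaves only the low frequencies of the bit pattern visible. We arrange that the patterns without low frequencies are those that encode satisfying assignments. All satisfying assignments then give nearly the same density.

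### 1.2 Arbitrary data and other estimators

Lemma 2 also gives a deterministic reduction. The result is a likelihood counterpart of the hardness of planar $k$-means (Mahajan et al., 2012).

**Theorem 3** *For every $\delta>0$, it is NP-hard to solve* MOG-SV *or* MOG *in $\mathbb{R}^2$ to within an additive error of $n^{1-\delta}$.*

One might hope to replace maximum likelihood by another estimator of similar accuracy. If time is no concern, $\widetilde O(k/\alpha^2)$ samples suffice to find a $k$-component mixture within $L_1$ distance $\alpha$ of $f^*$ (Ashtiani et al., 2020). For fixed $k$, efficient estimators with this dependence on $\alpha$ are known (Li and Schmidt, 2017, on the line; He and Cheng, 2026). Their time and sample size cannot both be made polynomial in $k$ while keeping that dependence.

**Theorem 4** *Fix any $C$. Unless NP = RP, no algorithm running in time $\mathrm{poly}(k,1/\alpha)$ can take $O(k^C\alpha^{-2-\kappa})$ samples from an arbitrary mixture of $k$ unit-variance Gaussians in $\mathbb{R}^2$ and return, with probability $2/3$, an admissible mixture within $L_1$ distance $\alpha$ of it.*

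Section 2 derives the three theorems from Lemma 2. Section 3 constructs $p$, and Section 4 proves the lemma.

## 2. From densities to likelihoods

### 2.1 Controlling the parameters

Let $R=2k^2$ and $B=[-R,R]^2$. For $0<\tau\le1$, call an admissible mixture *$\tau$-tame* if its means lie in $B$ and its standard deviations lie in $[\tau,2R]$.

**Lemma 5** *Suppose $x_1,\ldots,x_n\in B$ have optimal $k$-means cost $\Phi_{OPT}\ge2n\tau^2$. Then for every admissible mixture there is a $\tau$-tame one whose log-likelihood is at least as large.*

**Proof** Projecting a mean onto $B$ does not increase its distance to any data point. After this, all such distances $r$ have $r^2/2\le4R^2$. The function $s\mapsto s^{-1}e^{-r^2/2s}$ decreases for $s\ge r^2/2$, so we may cap the variances at $4R^2$. Finally, if the components share a variance $s<\tau^2$, then

$$\frac{\partial LL}{\partial s}\ge\frac{\Phi_{OPT}}{2s^2}-\frac ns>0,$$

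so we may raise $s$ to $\tau^2$. ■

For tame $f$ we have $|\ln f(x)|\le(R/\tau)^{O(1)}(1+\|x\|^2)$. On $B$, the function $\ln f(x)$ is also $(R/\tau)^{O(1)}$-Lipschitz in $x$, in the means and in the standard deviations. Both facts hold for a single component and pass to mixtures. They apply to $p$ as well.

Now round the means and standard deviations to a fine grid, round the weights up to multiples of $1/(kn)$, and renormalize. This gives a *net* $\mathcal N$ of $(nR/\tau)^{O(k)}$ admissible mixtures such that every $\tau$-tame $f$ satisfies $f\le e^{2/n}f'$ on $B$ for some $f'\in\mathcal N$.

### 2.2 Proof of Theorem 1

Apply Lemma 2 with $C=0$. Set $n=\lceil\epsilon^{-2-\kappa}\rceil$ and $\Delta=n\epsilon^2$, so that $\Delta\ge k^2$ and $n^{c_o}=o(\Delta)$. Given an algorithm for MOG-SAMPLE, proceed as follows.

- Draw $n$ points from $p$ and round them.
- Run the algorithm on these points, stopping it if it exceeds its time bound.
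- Accept if it returns an admissible $f$ with $LL(f)\ge LL(p)-\Delta/16$.

In polynomial time we can sample to within total variation $o(1)$ and evaluate log-likelihoods to within 1, which is all the accuracy needed. Under either $p$ or $f^*$, the points lie in $B$ with probability $1-o(1)$. Rounding then changes the log-likelihood of $p$, and of every $n^{-3}$-tame mixture, by $o(1)$.

Suppose the formula is satisfiable, and imagine first that the points are drawn from $f^*$. Then $e^{LL(p)-LL(f^*)}$ has expectation 1 before rounding, so $LL(f^*)\ge LL(p)-\Delta/32$ with probability $1-o(1)$. We would therefore accept with probability at least $2/3-o(1)$. By Pinsker's inequality, drawing from $p$ instead changes this probability by at most $\sqrt{nKL(p\|f^*)/2}=o(1)$.

Suppose the formula is unsatisfiable. We use a standard likelihood-ratio argument, as in Wong and Shen (1995). Since $p\le1$, the rounded points are pairwise at least $n^{-2}$ apart with probability $1-o(1)$. As $n>k$, this gives $\Phi_{OPT}\ge n^{-4}/2$, so Lemma 5 applies with $\tau=n^{-3}$.

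Acceptance then implies that some $f'\in\mathcal N$ has $LL(f')\ge LL(p)-\Delta/8$ on the unrounded points. For a fixed $f'$, Markov's inequality bounds the probability of this by

$$e^{\Delta/16}\left(\int\sqrt{pf'}\right)^n\le e^{\Delta/16}e^{-n\|p-f'\|_1^2/8}\le e^{-\Delta/16}.$$

Since $|\mathcal N|=e^{O(k\ln k)}$, we accept with probability $o(1)$.

Thus NP $\subseteq$ BPP, which implies NP = RP. ■

### 2.3 Proof of Theorem 3

Again take $C=0$. Tile $B$ with squares of side $\eta$, where $1/\eta$ is a large fixed power of $m$. At the center of each square $Q$, place a number of points that is within 1 of $\eta^{-3}\int_Qp$. The bounds of Section 2.1 and the Gaussian tails of $p$ give

$$\left|\frac{LL(f)}n-\int p\ln f\right|\le k^{O(1)}\left(\eta+e^{-\Omega(k^4)}\right)\le\frac{\epsilon^2}{20}$$

for $f=p$ and for every $(1/k)$-tame $f$.

Since $p\le1/(2\pi)$, any $k$ disks of radius $1/(2\sqrt k)$ have total $p$-mass at most $1/8$. So for any $k$ centers, at least half the points are at distance at least $1/(4\sqrt k)$ from all of them. Hence $\Phi_{OPT}\ge n/(32k)$, and Lemma 5 applies with $\tau=1/k$.

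Let $LL_{OPT}$ be the optimum of MOG-SV, or of MOG with $\sigma_o=1$. By Lemma 2 and Pinsker's inequality, $(LL_{OPT}-LL(p))/n$ is at least $-\epsilon^2/5$ for a satisfiable formula and at most $-2\epsilon^2/5$ otherwise. This quantity is unchanged if we replicate the data set. Replicate it until $n^{-\delta}\le\epsilon^2/10$. A solution within $n^{1-\delta}$ of optimal now distinguishes the two cases. ■

### 2.4 Proof of Theorem 4

We may assume that $C$ is a nonnegative integer. Apply Lemma 2 with this $C$, and run the algorithm with $\alpha=\epsilon/4$ on samples from $p$.

If the formula is satisfiable, the whole sample is within total variation $o(1)$ of a sample from $f^*$, and $\|f^*-p\|_1=o(\epsilon)$. So with probability $2/3-o(1)$, the output $f$ is admissible and has $\|f-p\|_1\le\epsilon/2$. If the formula is unsatisfiable, every admissible output has $\|f-p\|_1\ge\epsilon$. We tell these apart by estimating $\|f-p\|_1=2\,\mathbb E_p\max(0,1-f/p)$ from $m/\epsilon^2$ fresh samples. ■

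## 3. The construction

From here on, $x,y$ and $X,Y$ denote coordinates in the plane. A quantity is *negligible* if it is $O(m^{-q})$ for every fixed $q$.

For a measure $G$, put $\widehat G(\omega)=\int e^{i\langle\omega,\xi\rangle}dG(\xi)$. Arrays on $\mathbb Z^2$ are treated as measures. A function has *spectrum in* a set if it is the transform of a finite complex measure on that set.

### 3.1 A nine-point switch

A general ternary sextic of rank nine has exactly two decompositions as a sum of nine sixth powers (Arbarello and Cornalba, 1981; see Chiantini et al., 2017). Our switch is an explicit positive version of this phenomenon, built from Gauss quadrature. The use of moments and quadrature to compare Gaussian mixtures follows work such as that of Wu and Yang (2020).

For $|t|\le2$, let $\rho_t$ be the spectral measure, at the first basis vector, of

$$\begin{pmatrix}0&1&0\\1&0&1\\0&1&t\end{pmatrix}.$$

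It has three distinct atoms with positive weights, all continuous in $t$. Its moments of orders $0,\ldots,6$ are $1,0,1,0,2,t,4+t^2$.

Conversely, suppose a measure on the line has moments $1,0,1,0,2,t$. Then $1$, $Y$ and $Y^2-1$ are orthonormal, so its support has at least three points. If it has exactly three, these functions form a basis. Taking inner products then gives

$$Y^3=2Y+t(Y^2-1)\quad\text{on the support},\tag{1}$$

so the sixth moment is $4+t^2$.

Define measures on the three columns $X=-1,0,1$ by

$$\Gamma_t=\tfrac14\delta_{-1}\otimes\rho_t+\tfrac12\delta_0\otimes\rho_{-t}+\tfrac14\delta_1\otimes\rho_t,\qquad\overline\Gamma_t=\tfrac12(\Gamma_t+\Gamma_{-t}).$$

Their difference is $\frac18(\delta_{-1}-2\delta_0+\delta_1)\otimes(\rho_t-\rho_{-t})$. So they agree on every monomial of degree at most 7 except $X^2Y^5$, whose integral is $t/2$ under $\Gamma_t$ and 0 under $\overline\Gamma_t$.

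With only nine components, this last moment is forced up to sign.

**Lemma 6** *Let $0\le v\le2$. Let $\gamma_1,\gamma_2,\ldots$ be positive combinations of at most nine spherical Gaussians, with variance zero allowed. Suppose their moments of degree at most 6 converge to those of $\Gamma_v$. Then along a subsequence, $\gamma_i$ has exactly nine components, their means and variances are bounded, and $\int X^2Y^5d\gamma_i$ tends to $v/2$ or $-v/2$.*

**Proof** Pass to a subsequence on which the weights converge. Second moments are bounded, so the components with positive limiting weight have bounded parameters, and we may assume that these converge too. Then $\gamma_i$ converges weakly to the sum $\gamma$ of the limits of those components.

Since $\int(X^3-X)^2d\gamma_i\to0$, the measure $\gamma$ lives on the three columns. It therefore consists of at most nine point masses.

Moments of degree at most 5 pass to the limit, because sixth moments are bounded. So does the moment $X^2Y^4$. Indeed, $X^6=O(1+(X^3-X)^2)$, so on the exterior $E_r$ of the disk of radius $r$, Hölder's inequality gives

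$$\limsup_i\int_{E_r}X^2Y^4d\gamma_i\le\limsup_i\left(\int_{E_r}X^6d\gamma_i\right)^{1/3}\left(\int Y^6d\gamma_i\right)^{2/3}=O(r^{-2}).$$

Thus $\gamma$ and $\Gamma_v$ agree on $X^aY^b$ for $a\le2$ and $b\le4$. By interpolation in $X$, the columns of $\gamma$ have masses $\frac14,\frac12,\frac14$ and normalized moments $1,0,1,0,2$. Each column needs three atoms. Hence there are nine components, all with positive limiting weight, and moments of every degree converge.

Let $t_{-1},t_0,t_1$ be the normalized fifth moments of the columns. The moments $XY^5$ and $Y^5$ vanish, so $t_{-1}=t_1=-t_0$. By (1), the moment $Y^6$ gives $4+t_1^2=4+v^2$. Finally, $\int X^2Y^5d\gamma=t_1/2$. ■

The moments below $X^2Y^5$, on the other hand, can be adjusted slightly without using more atoms.

**Lemma 7** *Let $|t|\le2$. Let $c_{ab}$, for $0\le a\le2$ and $0\le b\le5$, be real numbers of size $O(1)$ with $c_{25}=t/2$. For small $w>0$ there is a positive measure $\Gamma'$ with nine atoms, whose positions and weights are within $O(w)$ of those of $\Gamma_t$, such that for all $a+b\le7$,*

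$$w^{a+b}\int X^aY^b\,d(\Gamma'-\overline\Gamma_t)=\begin{cases}w^7c_{ab}&\text{if }a\le2\text{ and }b\le5,\\O(w^8)&\text{otherwise.}\end{cases}$$

*The estimates are uniform in $t$.*

**Proof** Keep the atoms on the three columns. Within a column, the map from three weights and three heights to the moments of orders $0,\ldots,5$ has a nonsingular Jacobian: up to scaling, it is a confluent Vandermonde matrix.

By interpolation in $X$, the inverse function theorem and compactness in $t$, we can therefore make any $O(w)$ change in the eighteen moments with $a\le2$, $b\le5$ by moving the parameters of $\Gamma_t$ by $O(w)$. Leave $X^2Y^5$ unchanged, and add $w^{7-a-b}c_{ab}$ to each of the others. This gives the first case.

If $a\ge3$, then $X^a$ equals $X$ or $X^2$ on the columns, and the first case gives the bound $O(w^9)$. The moments $XY^6$ and $Y^7$ change by $O(w)$, which is enough.

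It remains to show that the moment $Y^6$ changes by $O(w^2)$. Let

$$Q=Y^3-2Y-t(2X^2-1)(Y^2-1).$$

By (1), $Q$ vanishes at the atoms of $\Gamma_t$, so $\int Q^2d\Gamma'=O(w^2)$. On the columns, $(2X^2-1)^2=1$. There, $Q^2-Y^6$ is a linear combination of $X^2Y^5$ and of monomials with $a\le2$ and $a+b\le5$. The first moment is unchanged, and the others change by $O(w^2)$. ■

### 3.2 Wires

Fix a smooth step function $\zeta:\mathbb R\to[0,1]$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, such as the usual one built from $e^{-1/x}$. A *wire* $\ell$ consists of a line $y=y_\ell+j_\ell x$ with integer coefficients and a *core* $\alpha_\ell\le x\le\beta_\ell$. Its *envelope* is

$$a_\ell(x)=\zeta\left(2+\frac{x-\alpha_\ell}m\right)\zeta\left(2+\frac{\beta_\ell-x}m\right).$$

The envelope is 1 within $m$ of the core and 0 beyond $2m$. The wire occupies the part of its line where $a_\ell>0$, and its *sites* are the lattice points on that part.

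Put $h=400m$. The formula is drawn with three kinds of wire.

- Variable $i$ has the wire $y=ih+1$, with core $0\le x\le4m^2h$.
- Clause $r$ has three *legs* $y=j(x-3rmh)$, for $j\in\{-2,2,4\}$, with cores $|x-3rmh|\le mh$. Each variable of the clause is assigned its own leg.
- A leg assigned to variable $i$ has a *link* of slope 1. The core of the link runs from the site of the leg at height $ih-4m$ up to the wire of variable $i$.

A link stays between heights $ih-6m$ and $ih+2m+1$. At these heights it is horizontally within $10m$ of its leg, while different legs are at least $98m$ apart. So the only crossings are these:

- the three legs of a clause share a site;
- a link shares one site with its leg and one with its variable wire;
- a leg crosses each variable wire, but not at a site, since the sites of a leg have even height.

All crossings lie in the cores of the wires involved, and distinct crossings are $\Omega(m)$ apart. Wires that do not meet are also $\Omega(m)$ apart. Thus, for large $m$, a disk of fixed radius about a core site sees at most three wires. These are concurrent, have distinct slopes, and have envelope 1 throughout the disk. The whole drawing lies within $O(m^3)$ of the origin.

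For $z=(x,y)\in\mathbb Z^2$, define

$$v_z=\begin{cases}0&\text{if }z\text{ is on no wire},\\a_\ell(x)&\text{if }z\text{ is on the wire }\ell\text{ alone},\\2&\text{if }z\text{ is on two wires},\\1&\text{if }z\text{ is on three wires}.\end{cases}$$

Given signs $s_\ell\in\{-1,1\}$, put

$$U_s(z)=(-1)^x\sum_{\ell\ni z}s_\ell a_\ell(x).$$

The equation $|U_s(z)|=v_z$ is automatic at unshared sites. On two wires it says that their signs agree, and on three that their signs are not all equal. Hence *the formula is satisfiable if and only if $|U_s|=v$ for some $s$.*

We next show that the absence of low frequencies forces an array $\pm v_z$ to follow such a pattern. The argument is in the spirit of Szegő's (1922) theorem on power series with finitely many distinct coefficients. Let $\mathcal G$ be the set of Schwartz functions with spectrum in a compact subset of

$$W=\{\theta:(2\pi+|\theta_1|)^2+(5\pi+|\theta_2|)^2<31.3\pi^2\}.$$

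**Lemma 8** *Consider a sequence of formulas with $m\to\infty$, and for each a real array $u$ with $|u_z|=v_z$. Suppose that for every fixed $g\in\mathcal G$,*

$$\sup_{z_0\in\mathbb Z^2}\Big|\sum_zu_z\,g(z-z_0)\Big|\to0.$$

*Then all but finitely many of the formulas are satisfiable.*

**Proof** It suffices to establish two local statements for large $m$.

(i) The value $(-1)^xu_z$ is the same at consecutive unshared core sites of a wire $\ell$. Call it $s_\ell$.

(ii) At a shared site, $(-1)^xu_z$ is the sum of $s_\ell$ over the wires through $z$.

Together these give $|U_s|=v$.

Suppose one of them fails infinitely often, and translate the place of failure to the origin. Along a subsequence, the wires and the values of $u$ become constant on every bounded set. The limiting array, still called $u$, has the same failure. It is supported on at most three concurrent lines and equals $\pm1$ at their unshared lattice points. By dominated convergence, $\sum_zu_zg(z)=0$ for all $g\in\mathcal G$.

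Take one of the lines, $y=y_0+jx$. Let $Q$ be the product of the affine forms defining the other lines, or 1 if there are none. For integer $x$ put

$$q(x)=Q(x,y_0+jx),\qquad b(x)=(-1)^xq(x)\,u_{(x,\,y_0+jx)}.$$

Then $q$ is a nonzero polynomial, and $b(x)^2=q(x)^2$ at every integer.

The open set $W$ contains the segment $[-0.505\pi,0.505\pi]\times\{0\}$. Let $g_1$ be any Schwartz function with spectrum in $(-0.505\pi,0.505\pi)$. Let $g_2$ be a Schwartz function with $g_2(0)=1$ and spectrum close enough to 0. Then $Q(x,y)g_1(x)g_2(y-y_0-jx)$ belongs to $\mathcal G$, and testing $u$ against it gives

$$\sum_x(-1)^xb(x)g_1(x)=0.$$

So the Fourier series of $b$, a periodic distribution, vanishes on $(0.495\pi,1.505\pi)$. Therefore $b(x)=\langle T,e^{ix\theta}\rangle$ for a distribution $T$ supported in $[-0.495\pi,0.495\pi]$, and this formula extends $b$ to an entire function.

Now $b^2-q^2$ is the transform of a distribution supported in $[-0.99\pi,0.99\pi]$. All the Fourier coefficients of that distribution vanish, so it is zero. Thus $(b-q)(b+q)=0$ identically, and $b=\pm q$. In other words, $(-1)^xu_z$ has a single value $s_\ell$ at the unshared points of the line. This is (i).

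Subtract from $u$, for each line $\ell$, the array equal to $(-1)^xs_\ell$ on that line. What remains is supported on the common point, if that is a lattice point. By Poisson summation, each subtracted array annihilates every $g\in\mathcal G$ whose spectrum is close enough to 0. Such a $g$ can be nonzero at the common point, so the remainder is zero. This is (ii), and we have a contradiction. ■

In the other direction, a consistent pattern can be hidden up to a slightly higher frequency. That smoothing hides an alternating pattern is also the idea behind the lower bound of Moitra and Valiant (2010).

Let $\Lambda=\mathbb Z^2\cap[-m^4,m^4]^2$ and $\Lambda'=\mathbb Z^2\cap[-m^4/2,m^4/2]^2$.

**Lemma 9** *Suppose $|U_s|=v$, and put $t_z=(-1)^yU_s(z)$ for $z=(x,y)$. There are real arrays $c_{ab}$, for $0\le a\le2$ and $0\le b\le5$, supported on $\Lambda'$ and bounded by an absolute constant, such that $c_{25}=t/2$, $\sum_zc_{00}(z)=0$, and*

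$$H(\omega)=\sum_{a,b}\widehat c_{ab}(\omega)\frac{(i\omega_1)^a(i\omega_2)^b}{a!\,b!}$$

*is negligible, uniformly on the disk $\|\omega\|^2\le31.4\pi^2$.*

**Proof** Put $\eta=0.01$. Choose a smooth $\chi$ supported in $(-\pi-\eta,\pi+\eta)$ whose translates by $2\pi\mathbb Z$ sum to 1. For $r\in\{2,5\}$ define

$$P_r(T;\xi)=\sum_{q\in\mathbb Z}\chi\big(\xi+(r-1)\pi+2\pi q\big)\prod_{l=0}^{r-1}\big(T-\xi-2\pi(q+l)\big).$$

This is a monic polynomial of degree $r$ in $T$, whose coefficients are smooth and $2\pi$-periodic in $\xi$.

Let $F_r(\xi)=P_r(\xi;\xi)$. If $|\xi|\le r\pi-\eta$, only terms with $-r<q<1$ occur, and each has a zero factor. So $F_r(\xi)\ne0$ implies $|\xi|>r\pi-\eta$. If $\theta\in[-\pi,\pi]$ is congruent to $\xi-r\pi$ modulo $2\pi$, then $|\theta|\le\big||\xi|-r\pi\big|$. Consequently

$$F_r(\xi)\ne0\quad\Longrightarrow\quad|\xi|\ge r\pi+|\theta|-2\eta.\tag{2}$$

First define complex arrays $c_{ab}$ by expanding $F_2$ and $F_5$ with their periodic coefficients, and matching powers of $\omega_1,\omega_2$ in

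$$H(\omega)=\frac{i^7}{2\cdot2!\cdot5!}\,F_2(\omega_1)F_5(\omega_2)\,\widehat t(\omega).$$

Then $c_{25}=t/2$ and $\sum_zc_{00}(z)=H(0)=0$. Each $c_{ab}$ is the convolution of $t$ with a fixed, rapidly decreasing array. So it is bounded, and its absolute sum outside $\Lambda'$ is negligible.

Let $\theta\in[-\pi,\pi]^2$ be congruent to $\omega-(2\pi,5\pi)$. Then

$$\widehat t(\omega)=\widehat U_s(\theta)=\sum_\ell s_\ell e^{i\theta_2y_\ell}\sum_xa_\ell(x)e^{ix(\pi+\theta_1+j_\ell\theta_2)}.$$

If $|\theta_1|+4|\theta_2|\le\pi-\eta$, each frequency $\pi+\theta_1+j_\ell\theta_2$ lies in $[\eta,2\pi-\eta]$. Summing by parts $q$ times bounds each inner sum by $O(m^{1-q})$. There are $7m$ wires, so $\widehat t(\omega)$ is negligible.

If instead $|\theta_1|+4|\theta_2|>\pi-\eta$ and $H(\omega)\ne0$, then (2) gives

$$\begin{aligned}\|\omega\|^2&\ge29\pi^2+4\pi(|\theta_1|-2\eta)+10\pi(|\theta_2|-2\eta)\\&\ge29\pi^2+2.5\pi(\pi-\eta)-28\pi\eta\;>\;31.4\pi^2.\end{aligned}$$

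So $H$ is negligible on the disk.

Finally, take real parts of the arrays, which replaces $H(\omega)$ by $(H(\omega)+\overline{H(-\omega)})/2$. Truncate the arrays to $\Lambda'$, and restore $\sum_z c_{00}(z)=0$ by a negligible change at the origin. ■

### 3.3 The density $p$

It is convenient to keep the lattice spacing at 1 and give the components a variance $\sigma^2$. Dividing all coordinates by $\sigma$ at the end gives unit variance, and preserves $L_1$ distances and KL divergences. Set

$$A=2000(C+1),\qquad\sigma^2=\frac{A\ln m}{\pi^2},\qquad w=m^{-101A},$$

$$\lambda=w^7m^{-15.65A},\qquad\epsilon=\lambda m^{-18}=m^{-722.65A-18}.$$

Let $M=|\Lambda|$. The points $(m^4+im,0)$, for $1\le i\le9M+1$, are called *anchors*. Put $S=10M+1$ and $k=18M+1$. This allows nine components for each point of $\Lambda$ and one for each anchor.

Define a probability measure $\nu=\sum_z\nu_z$ from $S$ pieces of mass $1/S$.

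- For $z\in\Lambda$, $S\nu_z$ is the image of $\overline\Gamma_{v_z}$ under $\xi\mapsto z+w\xi$.
- For an anchor $z$, $S\nu_z=\delta_z$.

Finally, let $p=\nu*N(0,\sigma^2)$. The bulleted requirements of Lemma 2 hold for large $m$, since $k=\Theta(m^8)$, $\epsilon^{-\kappa}\ge m^{144}$, and the atoms of $\nu$ lie within $O(m^9)$ of the origin.

## 4. Proof of Lemma 2

### 4.1 Satisfiable formulas

Choose $s$ with $|U_s|=v$, and take the arrays of Lemma 9. At each $z\in\Lambda'$, replace $\overline\Gamma_{v_z}=\overline\Gamma_{t_z}$ in the definition of $\nu$ by the measure that Lemma 7 provides for $t_z$ and $c_{ab}(z)$. The other points of $\Lambda$ have $v_z=0$, and $\overline\Gamma_0$ already has nine atoms.

The result is a measure $G$ with $k$ atoms, each of weight $\Theta(1/k)$. Its mass is 1 because $\sum_zc_{00}(z)=0$. Let $f^*=G*N(0,\sigma^2)$.

Expanding $e^{i\langle\omega,\xi\rangle}$ to degree 7 about each lattice point gives

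$$\widehat G(\omega)-\widehat\nu(\omega)=\frac{w^7}SH(\omega)+O\big(w^8(1+\|\omega\|)^8\big).$$

This is $O(w^8)$ when $\|\omega\|^2\le31.4\pi^2$, and $O(w^7(1+\|\omega\|)^8)$ everywhere. Convolution multiplies it by $e^{-\sigma^2\|\omega\|^2/2}$. Since $e^{\pi^2\sigma^2}=m^A$, Plancherel's theorem yields

$$\|f^*-p\|_2^2=O(w^{16}+w^{14}m^{-31.4A})=O(\lambda^2m^{-0.1A}).$$

We now use $KL(p\|f^*)\le\int(p-f^*)^2/f^*$. On the square $[-m^4,m^4]^2$, every point is within distance 1 of an atom of $G$, so $f^*=\Omega(1/(S\sigma^2))\ge m^{-9}$ there.

A point outside the square is closer to some atom at the boundary of $\Lambda$ than to any atom of $G-\nu$. Hence $|p-f^*|=O(S)f^*$ at that point. The exterior therefore contributes at most $O(S)$ times the integral of $|p-f^*|$ over it, which is negligible. Altogether,

$$KL(p\|f^*)=O(\lambda^2m^{9-0.1A})=O(\epsilon^2m^{45-0.1A}).$$

On the other hand, $k^{-C}\epsilon^\kappa=\Omega(m^{-8C-0.073A})$, and $0.027A=54(C+1)>45+8C$. This proves part (a).

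### 4.2 Unsatisfiable formulas: variances at least $\sigma^2$

If $f=G*N(0,\sigma^2)$, then $|\widehat G(\omega)-\widehat\nu(\omega)|\le e^{\sigma^2\|\omega\|^2/2}\|f-p\|_1$. So if $\psi$ has spectrum in the disk $\|\omega\|^2\le\beta\pi^2$, then

$$\left|\int\psi\,d(G-\nu)\right|\le C_\psi\,m^{\beta A/2}\,\|f-p\|_1.\tag{3}$$

Here $C_\psi$ is the total variation of the measure whose transform is $\psi$. Translating $\psi$ does not change it. Band-limited test functions of the kind used below are familiar from super-resolution (Morgenshtern and Candès, 2016).

**Lemma 10** *If the formula is unsatisfiable and $m$ is large, then $\|f-p\|_1>\lambda m^{-9}$ for every mixture $f$ of at most $k$ spherical Gaussians with variances at least $\sigma^2$.*

**Proof** Suppose there is a sequence of counterexamples with $m\to\infty$. Write $f=G*N(0,\sigma^2)$, where $G=\sum_j\pi_jN(\mu_j,\tau_j^2)$ and $\tau_j\ge0$. Put $E=m^{100A}w^7$.

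*Step 1: the mass lies near the lattice.* Let $D$ denote distance to $\mathbb Z^2$, so that $D^8=O(\sin^8\pi x+\sin^8\pi y)$. This trigonometric polynomial has integral $O(w^8)$ under $\nu$. By (3) with $\beta=64$, we get $\int D^8dG=O(E)$.

Under $N(\mu,\tau^2)$ with $\tau>0$, the probability that $D\le r$ is $O(r/\min(1,\tau))$. Hence $\sum_j\pi_j\min(1,\tau_j)^8=O(E)$. In particular, the components with $\tau_j>1$ have total weight $O(E)$.

Assign each other component to a lattice point nearest its mean, and let $G_z$ be the weighted sum of those assigned to $z$. For such a component,

$$\|\xi-z\|\le\|\xi-\mu_j\|+D(\mu_j)\le2\|\xi-\mu_j\|+D(\xi).$$

It follows that

$$\sum_z\int\|\xi-z\|^8\,dG_z(\xi)=O(E).\tag{4}$$

*Step 2: the local moments are determined.* For $0\le a\le6$, let

$$\varphi_a(x)=q_a(x)\left(\frac{\sin\pi x}{\pi x}\right)^{10},$$

where $q_a$ is the polynomial of degree at most 7 for which $\varphi_a(x)=x^a+O(x^8)$ at 0. This function is integrable, has spectrum in $[-10\pi,10\pi]$, and has bounded derivatives. It vanishes to order 10 at every nonzero integer.

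For $a+b\le6$, let $\psi$ be $\varphi_a(x)\varphi_b(y)$ translated to $z$. Its Taylor polynomial of degree 7 is the $(a,b)$ monomial about $z$ at that point, and zero at every other lattice point. By (4), $\int\psi\,dG$ is within $O(E)$ of the $(a,b)$ moment of $G_z$ about $z$. The same holds for $\nu$ and $\nu_z$. By (3) with $\beta=200$, these two moments differ by $O(E)$.

Let $\gamma_z$ be the image of $SG_z$ under $\xi\mapsto(\xi-z)/w$. Its moments of degree at most 6 are then within

$$O(SE/w^6)=O(m^{8-A})=o(1)$$

of those of $\Gamma_{v_z}$ if $z\in\Lambda$, and of those of $\delta_0$ if $z$ is an anchor.

*Step 3: every component is used up.* For large $m$, every $z\in\Lambda$ has at least nine components. Otherwise we could choose offending points along a subsequence on which $v_z$ converges, contradicting Lemma 6. Every anchor has at least one component, since $\gamma_z$ has mass $1+o(1)$.

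These account for all $k$ components. So the counts are exactly nine and one, and $G$ has no other component.

Apply Lemma 6 again to arbitrary sequences of points $z\in\Lambda$. It shows that the means and variances of the components of the $\gamma_z$ are uniformly bounded. It also shows that there are numbers $u_z=\pm v_z$ such that, uniformly in $z=(z_1,z_2)$,

$$(-1)^{z_2}\int X^2Y^5d\gamma_z=\frac{u_z}2+o(1).\tag{5}$$

At an anchor, the single component has mean and variance tending to zero, so (5) holds with $u_z=0$. Set $u_z=0$ at all remaining lattice points.

*Step 4: the signs have no low frequencies.* Fix $g\in\mathcal G$, and for $z_0\in\mathbb Z^2$ let

$$\psi(x,y)=\sin^2(\pi x)\,\sin^5(\pi y)\,g\big((x,y)-z_0\big).$$

By the definition of $W$, its spectrum lies in the disk $\|\omega\|^2\le31.3\pi^2$. So (3) gives $\int\psi\,d(G-\nu)=O(w^7m^{-9})$.

At a lattice point $z$, the Taylor polynomial of $\psi$ of degree 7 is

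$$(-1)^{z_2}\pi^7g(z-z_0)\,(x-z_1)^2(y-z_2)^5.$$

This integrates to zero under $\nu_z$. By Step 3, the Taylor remainders contribute $O(w^8)$ in total. Using (5) and the summability of $g$, we obtain

$$\int\psi\,d(G-\nu)=\frac{\pi^7w^7}{2S}\left(\sum_zu_z\,g(z-z_0)+o(1)\right)+O(w^8),$$

uniformly in $z_0$. Since $S=O(m^8)$, the sum tends to zero uniformly. Lemma 8 now says that the formulas are eventually satisfiable, a contradiction. ■

### 4.3 Unsatisfiable formulas: a smaller common variance

The remaining admissible mixtures have a common variance $s<\sigma^2$. Suppose such an $f$ has $\|f-p\|_1<\epsilon$. We use the anchors to show that $s$ is very close to $\sigma^2$.

The open disks of radius $m/2$ about the anchors are disjoint, and there are more than $k/2$ of them. So one of them, centered at $z$ say, contains at most one mean of $f$. Let $V$ be the concentric disk of radius $m/4$. Up to negligible $L_1$ error on $V$, the density $p$ equals $N(z,\sigma^2)/S$ and $f$ consists of at most one component.

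The density $p$ puts mass about $1/S$, far more than $\epsilon$, within $m/16$ of $z$. So that component exists, and its mean $\mu_j$ is within $m/8$ of $z$. Both Gaussians then have negligible mass outside $V$, and

$$\|\pi_jN(\mu_j,s)-N(z,\sigma^2)/S\|_1\le2\epsilon.$$

Compare the moduli of their Fourier transforms at $\omega=0$ and at $\|\omega\|=1/\sigma$. This gives first $|\pi_j-1/S|\le2\epsilon$, and then

$$|e^{-s/(2\sigma^2)}-e^{-1/2}|\le4S\epsilon.$$

Hence $1-s/\sigma^2=O(S\epsilon)$.

In the plane, the densities satisfy $N(\mu,\sigma^2)\ge(s/\sigma^2)N(\mu,s)$ pointwise. Raising the common variance to $\sigma^2$ therefore moves $f$ by $O(S\epsilon)$ in $L_1$. The new mixture is within $O(S\epsilon)=O(\lambda m^{-10})$ of $p$, contradicting Lemma 10. This proves part (b) and completes the proof of Lemma 2. ■
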